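\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\support}{support}
\DeclareMathOperator{\SumApprox}{SumApprox}
\DeclareMathOperator{\KlmApprox}{KolmogorovApprox}

\title{Logarithmic support size suffices for approximating independent summands in the Kolmogorov distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic algorithm that, given $N$ and $\varepsilon$, replaces a finitely supported random variable by one with $O(\varepsilon^{-1}\log(N+1))$ possible outcomes. If it is applied separately to each of at most $N$ independent variables, their sum changes by at most $\varepsilon$ in the Kolmogorov distance. For $\varepsilon\le 1/14$, this size is optimal, up to a constant factor, among deterministic schemes that treat each summand separately. Taking the best Kolmogorov approximation of each summand can require a size of order $N/\varepsilon$. For a sum of exactly $N$ independent copies of one variable, we show that the optimal worst-case size is of order $1/\varepsilon$, whatever $N$ is.
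\end{abstract}

\section{Introduction}

Large probability tables are routinely replaced by small ones, and there are several criteria for choosing the small table~\cite{MR,CSW,BX,GLW}. Cohen, Fried and Weiss~\cite{CFW} showed how to choose it optimally when the criterion is the Kolmogorov distance $d_K(X,X')=\sup_t|F_X(t)-F_{X'}(t)|$, where $F_X$ is the cumulative distribution function (cdf) of $X$. In their main application, estimating the duration of a plan, the small table is then added to other tables. They note that repeated use of their algorithm need not be optimal, and they measure its error by experiments. This paper asks which table should be kept if we know in advance that it will be a summand.

We therefore measure the error at the sum, and we require each summand to be approximated without looking at the others. A table can then be stored once and used in many sums. Throughout, the variables to be approximated are real and have finite support, and the terms of every sum are independent. We write $X^{*s}$ for the sum of $s$ copies of $X$.

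\begin{definition}\label{def:scheme}
A \emph{scheme of size $m$} is a map $A$ that assigns to every distribution $X$ a distribution $A(X)$ with $|\support(A(X))|\le m$. Its \emph{error on $N$ summands} is the supremum of
\[
d_K\bigl(X_1+\dots+X_s,\ A(X_1)+\dots+A(X_s)\bigr)
\]
over all $s\le N$ and all $X_1,\dots,X_s$.
\end{definition}

The triangle inequality gives error $\varepsilon$ with size $O(N/\varepsilon)$, and we will see that this is tight for the algorithm of~\cite{CFW}. Our main result is that, for all $N\ge1$ and $0<\varepsilon\le1/14$, the smallest size of a scheme with error at most $\varepsilon$ on $N$ summands is
\[
\Theta\!\left(\frac{\log(N+1)}{\varepsilon}\right)
\]
(Theorems~\ref{thm:main} and~\ref{thm:lower}). The implied constants are absolute. In particular, they do not depend on the ranges, moments or support sizes of the summands. The upper bound is attained by a short algorithm that runs in nearly linear time.

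Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:alg} develops the algorithm and proves its guarantee. Section~\ref{sec:eval} applies it to partial sums, compares it with the algorithm of~\cite{CFW}, removes the logarithm for a known number of identical summands, and proves the lower bounds. It also shows that polynomial size is necessary once sums are combined with maxima. Section~\ref{sec:discussion} lists open questions.

\section{Related work}\label{sec:related}

The closest work is on estimating the probability of meeting a deadline. Cohen, Shimony and Weiss~\cite{CSW} approximate a sum of $N$ variables by trimming each partial sum to $O(N/\varepsilon)$ points, and they show that the errors of their trimming operator can add up in full. The algorithm $\KlmApprox$ of~\cite{CFW} minimizes the error of a single step. Cohen, Grinshpoun and Weiss~\cite{CGW} give faster algorithms for the single-step problem, including its one-sided version, and Berger and Xu~\cite{BX} characterize best Kolmogorov approximations of general distributions. We are not aware of a published bound better than $O(N/\varepsilon)$ for the problem of Definition~\ref{def:scheme}.

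Smaller tables are known for a different notion of error, which arises in differential privacy. Gopi, Lee and Wutschitz~\cite{GLW} round to a grid while preserving the mean, which allows a mesh of order about $N^{-1/2}$. Ghazi, Kamath, Kumar and Manurangsi~\cite{GKKM} change the mesh along a balanced tree of convolutions and obtain tables of polylogarithmic size for a broad class of mechanisms. These guarantees allow a horizontal shift of the cdf, and the size depends on the ratio between the range of the variables and that shift. They do not bound the Kolmogorov distance, in which even a slight displacement of a heavy atom is a large error. Corollary~\ref{cor:repeat} uses the same balanced order of summation.

Matching moments is a standard way to shrink a table. Miller and Rice~\cite{MR} do so by Gaussian quadrature, and the rule that we use inside each bin is the two-point Gauss--Radau rule. Moment matching also underlies the covers of sums of indicators by Daskalakis and Papadimitriou~\cite{DP}. Bins whose masses decrease geometrically are familiar from relative-error quantile summaries~\cite{CKLTV}. There the small bins lie in a tail of the distribution, whereas our algorithm places them according to the distances between outcomes.

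Our analysis borrows an idea from Kolmogorov's uniform approximation of sums by infinitely divisible laws~\cite{Kol,AZ}: small fluctuations are handled by a normal approximation, and large ones supply a bound on the concentration function. For these two purposes we use inequalities of Goldstein~\cite{Gold} and Kesten~\cite{Kes}, stated below. Our contribution is a choice of bins, made for each summand separately, for which this argument applies at all scales and the resulting errors form a convergent series.

\section{An algorithm for approximating summands}\label{sec:alg}

We cut each distribution into cells and replace each cell by two points. Step 1 bounds the effect of such replacements in two ways, by the masses of the cells and by their widths. Step 2 combines these bounds when the summands are spread out. Step 3 constructs cells for which the combined bound is always small.

For $\tau>0$, let $Q(Z,\tau)=\sup_x P(x\le Z\le x+\tau)$. Adding an independent variable to $Z$ does not increase $Q(Z,\tau)$. Likewise, adding the same independent variable to both arguments does not increase $d_K$. We use two known results.

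\begin{theorem}[Goldstein {\cite[Theorem 1.1]{Gold}}, rescaled]\label{thm:gold}
Let $\xi_1,\dots,\xi_d$ be independent, with mean zero and finite third absolute moments. Suppose that their sum $T$ has variance $\sigma^2>0$, and let $G$ be normal with mean zero and variance $\sigma^2$. Then $\int|F_T(t)-F_G(t)|\,dt\le\sigma^{-2}\sum_iE|\xi_i|^3$.
\end{theorem}

\begin{theorem}[a special case of Kesten's inequality~\cite{Kes}]\label{thm:kesten}
There is an absolute constant $K_0$ such that, if $Z_1,\dots,Z_d$ are independent and $Q(Z_i,\tau)\le\theta\le1/2$ for all $i$, then $Q(Z_1+\dots+Z_d,\tau)\le K_0\theta/\sqrt d$.
\end{theorem}

\subsection*{Step 1: Replacing cells by two points}

Let $q(u)=\min\{x\colon F_X(x)\ge u\}$ for $0<u\le1$. If $U$ is uniform on $(0,1]$, then $q(U)$ is distributed as $X$.

\begin{definition}
A \emph{cell} is a nonempty interval $C=(a,b]\subseteq(0,1]$, and its \emph{mass} is $b-a$. Let $X_C=q(U_C)$, where $U_C$ is uniform on $C$. The \emph{range} of $C$ is the smallest closed interval containing $\support(X_C)$. The \emph{width} of $C$ is the length of its range.
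\end{definition}

If $C$ lies to the left of $D$, then the range of $C$ ends at or before the start of the range of $D$. Several cells may share an atom of $X$.

We define a replacement $X'_C$ for $X_C$. If $C$ has width zero, let $X'_C=X_C$. Otherwise let $[\alpha,\beta]$ be its range, put $\mu_1=E(X_C-\alpha)$ and $\mu_2=E(X_C-\alpha)^2$, and let
\[
X'_C=\begin{cases}\alpha+\mu_2/\mu_1&\text{with probability }\mu_1^2/\mu_2,\\ \alpha&\text{otherwise.}\end{cases}
\]
Since $0<\mu_1^2\le\mu_2\le(\beta-\alpha)\mu_1$, this variable is well defined and lies in the range of $C$. It has the same mean and variance as $X_C$.

Let $\mathcal P$ be a finite partition of $(0,1]$ into cells, some of which are marked as \emph{switched}. The corresponding \emph{hybrid} of $(X,\mathcal P)$ is generated as follows. First draw a \emph{label} $C\in\mathcal P$, with probability equal to its mass. Then draw from $X'_C$ if $C$ is switched, and from $X_C$ if it is not. When no cell is switched, the hybrid is $X$. When all are switched, we denote it by $X^{\mathcal P}$, and $|\support(X^{\mathcal P})|\le2|\mathcal P|$.

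Now fix pairs $(X_i,\mathcal P_i)$ for $i=1,\dots,s$. We will pass from $\sum_iX_i$ to $\sum_iX_i^{\mathcal P_i}$ in several moves.

\begin{definition}
A \emph{move} turns hybrids $Y_i$ of $(X_i,\mathcal P_i)$ into hybrids $Y_i'$ by switching additional cells. Its \emph{width} is the largest width of a cell that it switches. Its \emph{load} is $\sum_iw_i$, where $w_i$ is the largest mass of a cell of $\mathcal P_i$ that it switches, or zero if there is none. Its \emph{cost} is $d_K(\sum_iY_i,\sum_iY_i')$.
\end{definition}

\begin{lemma}\label{lem:load}
The cost of a move is at most its load.
\end{lemma}

\begin{proof}
If $C$ has range $[\alpha,\beta]$, then the cdfs of $X_C$ and $X'_C$ agree outside $[\alpha,\beta)$. These half-open intervals are disjoint for different cells of a partition, so $d_K(Y_i,Y_i')\le w_i$. Now change the summands one at a time and use the triangle inequality.
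\end{proof}

The second bound does not depend on how many summands are changed.

\begin{lemma}\label{lem:smooth}
If a move has width at most $\tau$, where $\tau>0$, then for every independent $Z$,
\[
d_K\Bigl(Z+\sum_iY_i,\ Z+\sum_iY_i'\Bigr)\le3\,Q(Z,\tau).
\]
\end{lemma}

\begin{proof}
We first couple $V=\sum_iY_i$ and $V'=\sum_iY_i'$ so that $E|V-V'|\le2\tau$. Give $Y_i$ and $Y_i'$ the same label, and condition on all the labels. If the move does not switch the label of $i$, take $Y_i'=Y_i$. Let $T$ and $T'$ be the sums of the remaining $Y_i$ and $Y_i'$. They have the same mean and the same variance $\sigma^2$, and if $\sigma=0$ they are equal.

Suppose that $\sigma>0$. Every term of $T$ and of $T'$ is within $\tau$ of its own mean. So, in each of the two sums, the third absolute central moments of the terms add up to at most $\tau\sigma^2$. By Theorem~\ref{thm:gold}, both $F_T$ and $F_{T'}$ are within $L^1$ distance $\tau$ of the same normal cdf. The quantile coupling of $T$ and $T'$ then gives $E|T-T'|=\int|F_T-F_{T'}|\le2\tau$. Averaging over the labels gives the required coupling.

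An interval of length $\ell$ is covered by at most $1+\ell/\tau$ intervals of length $\tau$. Hence, for every $t$,
\[
|EF_Z(t-V)-EF_Z(t-V')|\le Q(Z,\tau)\bigl(1+E|V-V'|/\tau\bigr)\le3\,Q(Z,\tau).\qedhere
\]
\end{proof}

\subsection*{Step 2: Bounding the cost of a move when the summands are spread}

We will apply Lemma~\ref{lem:smooth} with a part of the sum itself in the role of $Z$. This requires a condition that bounds $Q$ and holds for all hybrids at once.

\begin{definition}\label{def:spread}
The pair $(X,\mathcal P)$ is \emph{$(p,k,\tau)$-spread} if there are $k$ disjoint cells, called \emph{witnesses}, such that each has mass $p/k$, each is a union of members of $\mathcal P$, and no closed interval of length $\tau$ meets the ranges of more than three of them. By convention, every pair is $(0,k,\tau)$-spread, with no witnesses.
\end{definition}

\begin{proposition}\label{prop:move}
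Let $k\ge6$ and $\tau>0$. Suppose that each $(X_i,\mathcal P_i)$ is $(p_i,k,\tau)$-spread, where $p_i\le1/2$ and $\sum_ip_i\ge\lambda\ge1$. Then a move of width at most $\tau$ and load $W$ costs at most
\[
\frac{K_1}{k\sqrt\lambda}+e^{-\lambda/32}\min(W,2),\qquad\text{where }K_1=52K_0.
\]
\end{proposition}

\begin{proof}
Divide the indices into two groups by adding each index in turn to the group whose sum of $p_i$ is smaller. The final sums differ by at most $1/2$, so both are at least $(\lambda-1/2)/2\ge\lambda/4$. We perform the move in the first group and then in the second.

Consider one of these two half-moves. Let $W'$ be its load, and let $Z$ be the sum of the current hybrids in the other group. Let $I$ be the random set of indices in the other group whose labels lie inside witnesses. Then $|I|$ is a sum of independent indicators, with mean $\eta\ge\lambda/4$. The Chernoff bound gives
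\[
P(|I|<\lambda/8)\le P(|I|\le\eta/2)\le e^{-\eta/8}\le e^{-\lambda/32}.
\]

Condition on $I$. All summands remain independent, and those in the group being changed keep their distributions. A summand with index in $I$ is now a uniform mixture of $k$ variables, one in the range of each of its witnesses. This holds whichever of its cells have been switched. Its concentration function at $\tau$ is therefore at most $3/k\le1/2$.

If $|I|\ge\lambda/8$, then Theorem~\ref{thm:kesten} and Lemma~\ref{lem:smooth} bound the conditional cost of the half-move by
\[
3K_0\cdot\frac3k\sqrt{\frac8\lambda}\le\frac{26K_0}{k\sqrt\lambda}.
\]
For any other $I$, Lemma~\ref{lem:load}, applied to the group being changed, bounds it by $\min(W',1)$. A cdf is the average of the conditional cdfs, so the half-move costs at most $26K_0/(k\sqrt\lambda)+e^{-\lambda/32}\min(W',1)$. The loads of the two half-moves add up to $W$, and the claim follows.
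\end{proof}

\subsection*{Step 3: Choosing the cells}

By Proposition~\ref{prop:move}, a large load is harmless if the summands are correspondingly spread. Algorithm~\ref{alg:sum} arranges this. Before its last level, it stops refining a cell only when it has $M$ other cells of the same mass that are at least as wide.

\begin{algorithm}[ht]
\DontPrintSemicolon
$J\gets\lceil\log_2N\rceil$, \ $\mathcal P\gets\emptyset$, \ $\mathcal L_0\gets$ the partition of $(0,1]$ into $2M$ cells of equal mass\;
\For{$j=0,\dots,J-1$}{
 $\mathcal H_j\gets$ the $M$ widest cells of $\mathcal L_j$, with ties broken from left to right\;
 add the other $M$ cells of $\mathcal L_j$ to $\mathcal P$\;
 $\mathcal L_{j+1}\gets$ the $2M$ cells obtained by cutting each cell of $\mathcal H_j$ into two of equal mass\;
}
add the cells of $\mathcal L_J$ to $\mathcal P$\;
\Return{$X^{\mathcal P}$}
\caption{$\SumApprox(X,M,N)$}\label{alg:sum}
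\end{algorithm}

\begin{lemma}\label{lem:profile}
For the partition $\mathcal P$ built by $\SumApprox$, there is a non-increasing function $p\colon(0,\infty)\to[0,1/2]$ such that, for every $\tau>0$:
\begin{enumerate}
\item[(a)] $(X,\mathcal P)$ is $(p(\tau),M,\tau)$-spread;
\item[(b)] every member of $\mathcal P$ of width at least $\tau$ has mass at most $\bigl(p(\tau)+\frac1{2N}\bigr)/M$.
\end{enumerate}
\end{lemma}

\begin{proof}
The cells of $\mathcal L_j$ have mass $2^{-j-1}/M$. For $j<J$, let $t_j$ be the smallest width in $\mathcal H_j$. Define
\[
p(\tau)=\max\{2^{-j-1}\colon 0\le j<J,\ t_j\ge\tau\},
\]
with $p(\tau)=0$ if the set is empty. This function is non-increasing.

For (a), if $p(\tau)=2^{-j-1}$, take the cells of $\mathcal H_j$ as witnesses. Each is a union of members of $\mathcal P$. An interval that meets the ranges of four of them contains the middle two ranges, so its length is at least $2\tau$.

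For (b), if a cell of $\mathcal L_j\setminus\mathcal H_j$ with $j<J$ has width at least $\tau$, then $t_j\ge\tau$, so its mass is at most $p(\tau)/M$. A cell of $\mathcal L_J$ has mass at most $1/(2NM)$.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ such that, for all integers $M\ge6$ and $N\ge1$, the scheme $\SumApprox(\cdot,M,N)$ has size $m=2M(\lceil\log_2N\rceil+2)$ and error at most $K/M$ on $N$ summands.
\end{theorem}

\begin{proof}
The partition has $M(J+2)$ cells, which gives the size.

Let $X_1,\dots,X_s$ be given, with $s\le N$. Let $\mathcal P_i$ be their partitions and $p_i$ the functions from Lemma~\ref{lem:profile}, and put $\Lambda(\tau)=\sum_ip_i(\tau)$. Switching a cell of width zero changes nothing. We divide the other cells of all the partitions into classes. A cell of width $\ell>0$ has class $-1$ if $\Lambda(\ell)<1$, and class $r\ge0$ if $2^r\le\Lambda(\ell)<2^{r+1}$. We make one move for each nonempty class.

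Let $\ell$ and $\tau$ be the smallest and largest widths in class $r$. By Lemma~\ref{lem:profile}(b), applied at $\ell$, the load of the move is at most
\[
\frac{\Lambda(\ell)+1/2}{M}\le\frac{2^{r+2}}M.
\]
For $r=-1$, Lemma~\ref{lem:load} therefore bounds the cost by $2/M$. For $r\ge0$ we have $\Lambda(\tau)\ge2^r$. By Lemma~\ref{lem:profile}(a), applied at $\tau$, we can use Proposition~\ref{prop:move} with $k=M$ and $\lambda=2^r$. Adding the costs of all the moves gives
\[
d_K\Bigl(\sum_iX_i,\sum_iX_i^{\mathcal P_i}\Bigr)\le\frac1M\Bigl(2+\sum_{r\ge0}\bigl(K_12^{-r/2}+2^{r+2}e^{-2^r/32}\bigr)\Bigr).
\]
The series converges, which proves the theorem.
\end{proof}

In running times we count arithmetic operations and comparisons at unit cost.

\begin{theorem}\label{thm:time}
If $X$ is given as a sorted table of size $n\ge2$, then $\SumApprox$ runs in time $O(n+m\log n)$ and uses $O(n+m)$ memory, where $m$ is as in Theorem~\ref{thm:main}.
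\end{theorem}

\begin{proof}
Compute the prefix sums of $x^aP(X=x)$ for $a=0,1,2$. The range of a cell and its moments $\mu_1,\mu_2$ then take two binary searches and $O(1)$ further operations. The algorithm creates $O(m)$ cells, and it finds each $\mathcal H_j$ by linear-time selection.
\end{proof}

\section{Worst-case evaluation}\label{sec:eval}

We now examine the main result in several settings and compare it with the alternatives.

\paragraph{Repeated approximation of partial sums.}
To compute the distribution of a long sum, one must also shrink its partial sums. Theorem~\ref{thm:main} applies to them because it makes no assumption on the shapes of the summands.

\begin{corollary}\label{cor:repeat}
Let $N,n\ge2$ and $0<\varepsilon<1$. Given $N$ independent variables with support sizes at most $n$, one can deterministically compute a variable with support size at most $m=O(\varepsilon^{-1}\log^2N)$ that is within Kolmogorov distance $\varepsilon$ of their sum, in time $O(N(n\log n+m^2\log m))$.
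\end{corollary}

\begin{proof}
Let $J=\lceil\log_2N\rceil$ and $M=\max(6,\lceil K(J+1)/\varepsilon\rceil)$. First apply $\SumApprox(\cdot,M,N)$ to every input. Then repeat the following round $J$ times: pair the current variables, leaving at most one unpaired, add each pair exactly, and apply $\SumApprox(\cdot,M,N)$ to all the resulting variables. One variable remains at the end. By Theorem~\ref{thm:main}, each of the $J+1$ rounds of approximation changes the total sum by at most $K/M$. There are $O(N)$ calls to $\SumApprox$ and $N-1$ exact additions, each of which takes time $O(m^2\log m)$.
\end{proof}

This running time is nearly linear in $N$, while the bound for the deterministic summation procedure of~\cite{CSW} is quadratic in $N$. The dependence on $\varepsilon$, however, is quadratic here and linear there, up to logarithms.

\paragraph{Comparison to the optimal approximation of each summand.}
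Giving mass $1/m$ to each quantile $q((2a-1)/(2m))$, $a=1,\dots,m$, approximates $X$ within $1/(2m)$. So the error of $\KlmApprox(\cdot,m)$ on $N$ summands is at most $N/(2m)$. For $m\ge N$ this is the true order.

\begin{proposition}\label{prop:klm}
The error of $\KlmApprox(\cdot,m)$ on $N$ summands is at least $1-e^{-N/(3m)}$.
\end{proposition}

\begin{proof}
The algorithm of~\cite{CFW} chooses a support $S\subseteq\support(X)$ with $|S|\le m$. It minimizes the largest of the following quantities: the probability below $S$, the probability above $S$, and half the probability strictly between any two consecutive points of $S$.

Let $X$ be uniform on $\{1,2,\dots,3m-1,3mN\}$. The value of $S$ is at most $1/(3m)$ exactly when $S$ omits at most one point at each end and at most two in each gap. Such a set accounts for at most $3|S|$ points, so the only one is $S=\{2,5,\dots,3m-1\}$. Hence the output $X'$ satisfies $(X')^{*N}<3mN$. On the other hand, $P(X^{*N}\ge3mN)\ge1-(1-\frac1{3m})^N\ge1-e^{-N/(3m)}$.
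\end{proof}

\paragraph{A known number of identical summands.}
If a table will be used only in a sum of exactly $N$ copies, then its size need not grow with $N$ at all.

\begin{theorem}\label{thm:fixed}
For every $X$ and all integers $N,M\ge1$, there is an $X'$ with $|\support(X')|=O(M)$ and $d_K(X^{*N},(X')^{*N})=O(1/M)$. The implied constants are absolute.
\end{theorem}

The proof needs a different partition, which we build one scale at a time.

\begin{lemma}\label{lem:cuts}
For every $X$, $0<p\le1/2$ and integer $k\ge1$, there are $\tau\ge0$ and a set of at most $4k$ points of $[0,1]$ such that every partition $\mathcal P$ that has these points among its endpoints satisfies:
\begin{enumerate}
\item[(a)] if $\tau>0$, then $(X,\mathcal P)$ is $(p,k,\tau)$-spread;
\item[(b)] every member of $\mathcal P$ has mass at most $p/k$ or width at most $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
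For $t\ge0$, the \emph{$t$-sweep} partitions $(0,1]$ from left to right by alternating two steps. It first takes a cell of mass $p/k$, which we call a \emph{marker}; if less mass remains, it takes the remainder, which is not a marker, and stops. It then takes the largest cell of width at most $t$ that starts at the current point. If the range of this cell starts at $\alpha$, then the cell ends at $F_X(\alpha+t)$, and all later ranges start above $\alpha+t$. Hence the ranges of any two markers are more than $t$ apart.

Let $0=d_0<d_1<\cdots$ be the non-negative differences between points of $\support(X)$. Let $\tau=d_a$ be the first whose sweep has at most $k$ markers. It exists because the sweep for the largest difference has one marker. The $\tau$-sweep has at most $2k+1$ cells, and its at most $2k$ interior endpoints ensure (b).

If $\tau>0$, then the $d_{a-1}$-sweep has more than $k$ markers. The distance between the ranges of two of them is a difference of support points that exceeds $d_{a-1}$, so it is at least $\tau$. An interval of length $\tau$ therefore meets at most two of these ranges. Adding the endpoints of $k$ of these markers ensures (a).
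\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
For $N=1$, use $M$ cells of equal mass and Lemma~\ref{lem:load}. For $N\ge2$, let $R=\lfloor\log_2\min(N/2,M)\rfloor$. For $r=0,\dots,R$, apply Lemma~\ref{lem:cuts} with
\[
p_r=2^r/N\le1/2,\qquad k_r=\lceil6M2^{-r/4}\rceil,
\]
and let $\tau_r$ be the resulting scale. Since $2^r\le M$, we have $6\le k_r\le7M2^{-r/4}$. Let $\mathcal P$ be the partition obtained by cutting at all the resulting points and at the multiples of $1/M$. It has at most $M+4\sum_rk_r=O(M)$ cells. Take $X'=X^{\mathcal P}$.

The class of a cell of width $\ell>0$ is the largest $r$ with $\ell\le\tau_r$, or $-1$ if there is none. For each nonempty class we make one move, which switches its cells in all $N$ copies. Let $W_r$ be its load.

If $r<R$, the cells of class $r$ are wider than $\tau_{r+1}$. Lemma~\ref{lem:cuts}(b) then gives $W_r\le2^{r+1}/k_{r+1}\le4^{r+1}/M$. In particular, class $-1$ costs at most $1/M$. For class $R$, we use that every cell has mass at most $1/M$, so
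\[
\min(W_R,2)\le\frac{\min(N,2M)}M<\frac{2^{R+2}}M\le\frac{4^{R+1}}M.
\]
A nonempty class $r\ge0$ has $\tau_r>0$. By Lemma~\ref{lem:cuts}(a), Proposition~\ref{prop:move} applies to it with $k=k_r$, $\tau=\tau_r$ and $\lambda=2^r$. The total cost is at most
\[
\frac1M\Bigl(1+\sum_{r\ge0}\bigl(K_12^{-r/4}+4^{r+1}e^{-2^r/32}\bigr)\Bigr)=O(1/M).\qedhere
\]
\end{proof}

\paragraph{Lower bounds.}
Theorems~\ref{thm:main} and~\ref{thm:fixed} are both optimal up to constant factors. The approximation $X'$ below may take any real values, including negative ones that cancel in the sum.

\begin{theorem}\label{thm:lower}
Let $N\ge1$ and $0<\varepsilon\le1/14$.
\begin{enumerate}
\item[(a)] There is an $X$ such that every $X'$ with $d_K(X^{*s},(X')^{*s})\le\varepsilon$ for all $s\le N$ has support size at least $\ln(N+1)/(10\varepsilon)$. Hence every scheme with error at most $\varepsilon$ on $N$ summands has at least this size.
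\item[(b)] There is an $X$ such that every $X'$ with $d_K(X^{*N},(X')^{*N})\le\varepsilon$ has support size at least $(\ln2)/(10\varepsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $h_a=h_1e^{-10\varepsilon(a-1)}$ for $a\ge1$. For (a), take $h_1=1$, $L=\lceil\ln(N+1)/(10\varepsilon)\rceil$ and $s_a=\lfloor1/h_a\rfloor$. For (b), take $h_1=1/N$, $L=\lceil(\ln2)/(10\varepsilon)\rceil$ and $s_a=N$. In both cases, $1\le s_a\le N$ and $1/2\le s_ah_a\le1$ for all $a\le L$. We show that $|\support(X')|\ge L$, and we may assume that $L\ge2$.

Any $L$ vectors in $\{0,\dots,N\}^{L-1}$ satisfy a nontrivial linear relation with integer coefficients. There are finitely many such systems of vectors, so there is an $H$, depending only on $L$ and $N$, such that the coefficients can always be chosen in $[-H,H]$. Fix $B>LHN$. Let $X$ take values in $\{0,B,B^2,\dots,B^{L+1}\}$, with $P(X<B^a)=e^{-h_a}$ for $a=1,\dots,L+1$.

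Fix $a\le L$. Since $1-e^{-10\varepsilon}\ge7\varepsilon$ for $\varepsilon\le1/14$, the largest of $s_a$ copies of $X$ equals $B^a$ with probability
\[
e^{-s_ah_{a+1}}-e^{-s_ah_a}\ge s_a(h_a-h_{a+1})e^{-s_ah_a}\ge7\varepsilon\,s_ah_ae^{-s_ah_a}\ge\frac{7\varepsilon}{2\sqrt e}>2\varepsilon.
\]
In that event their sum lies in $[B^a,NB^a]$. Two distributions at Kolmogorov distance at most $\varepsilon$ differ by at most $2\varepsilon$ on any interval. So $(X')^{*s_a}$ has a possible value $z_a\in[B^a,NB^a]$.

Suppose that $X'$ has at most $L-1$ values. Each $z_a$ is a linear combination of these values with coefficients in $\{0,\dots,N\}$. Hence $\sum_{a\le L}c_az_a=0$ for some integers $c_a\in[-H,H]$, not all zero. If $a$ is the largest index with $c_a\ne0$, then
\[
B^a\le|c_a|z_a\le\sum_{b<a}|c_b|z_b\le LHN\,B^{a-1}<B^a,
\]
a contradiction.
\end{proof}

\paragraph{Sums combined with maxima.}
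The plans considered in~\cite{CFW,CSW} also contain parallel tasks, whose joint duration is a maximum. The logarithmic bound does not extend to such plans. Constant error already requires support size $\Omega(N^{1/4})$ for a sequence of $N$ steps, each of which runs a copy of $X$ in parallel with a task of fixed duration $t$, if $t$ is not known when $X$ is approximated.

\begin{proposition}\label{prop:max}
Let $N\ge384(m+1)^4$. There is an $X$ such that, for every $X'$ with support size at most $m$, some $t\in[0,1]$ satisfies $d_K\bigl(\max(X,t)^{*N},\max(X',t)^{*N}\bigr)\ge1/3$.
\end{proposition}

\begin{proof}
Divide $[0,1]$ into $m+1$ intervals of length $\ell=1/(m+1)$, and let $X$ be uniform on their midpoints. Let $\eta$ be the probability that at least one of $N$ copies of $X'$ exceeds $1$. For $t=1$ the distance is $\eta$, so we may assume that $\eta<1/3$. Replacing $X'$ by $X''=\min(X',1)$ changes the distribution of the sum by at most $\eta$. It therefore suffices to find a distance of at least $2/3$ for $X''$.

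One of the $m+1$ intervals has no value of $X''$ in its interior. On this interval, $E\max(X'',t)$ is linear in $t$, while the slope of $E\max(X,t)$ jumps by $\ell$ at the midpoint. So the second difference of $E\max(X,t)-E\max(X'',t)$ over the endpoints and the midpoint is $\ell^2/2$. At one of these three points $t$, the two expectations differ by at least $\ell^2/8$.

For this $t$, the means of the two sums differ by at least $N\ell^2/8$. Their terms lie in $[0,1]$, so their variances are at most $N/4$. By Chebyshev's inequality, each sum deviates from its mean by $N\ell^2/16$ or more with probability at most $64/(N\ell^4)\le1/6$. Halfway between the means, the two cdfs therefore differ by at least $2/3$.
\end{proof}

\section{Discussion and future work}\label{sec:discussion}

We determined, up to a constant factor, the support size that a deterministic scheme needs in order to preserve sums of at most $N$ independent variables in the Kolmogorov distance. It is logarithmic in $N$, although the best approximation of each summand can need linear size. That approximation depends only on the order of the outcomes and on their probabilities. The distribution of a sum also depends on the distances between the outcomes, and $\SumApprox$ uses these distances to decide where to refine.

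Several questions remain. We have not optimized the constant $K$, which is large in our proof, and we have not tested the algorithm experimentally. Corollary~\ref{cor:repeat} loses a second logarithm by adding the errors of its rounds, and we do not know whether this is necessary. Finally, Proposition~\ref{prop:max} gives only a lower bound for plans that mix sequential and parallel tasks, and we leave open whether its exponent $1/4$ is the right one.

\end{document}
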